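# Sharp Approximation of Input-Output Maps by Temporal Convolutional Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanson and Raginsky showed that ReLU temporal convolutional nets (TCNs) approximate every continuous, causal, time-invariant map with approximately finite memory. We determine the worst-case cost of this approximation up to an absolute constant. Suppose that a grid of $N$ cells on the input history determines the output to within $(1-\eta)\varepsilon$, where $1/N\le\eta\le1/4$. Then $\Theta(\sqrt{N\log(1/\eta)})$ weights are sufficient for uniform error $\varepsilon$, and in the worst case necessary, however long the memory is. A stack of convolutions with four channels attains the bound. We deduce the minimax error of TCNs on fading memory classes, including its leading constant. For exponentially incrementally stable recurrent models we obtain a polynomial size bound with the optimal exponent.

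## 1 Introduction

A temporal convolutional net computes each output from a finite window of the input, so it is a natural model for a system that forgets its distant past. Sandberg (1991) proved a qualitative approximation theorem of this kind. Hanson and Raginsky (2019) made it quantitative. They truncate the input to $m+1$ samples and apply the narrow ReLU nets of Hanin and Sellke (2017). The result has width $m+2$ and depth $(O(R)/\delta)^{m+2}$, where $R$ bounds the input and $\delta$ is an inverse modulus of continuity.

For a fixed number $d$ of variables, better rates are known. Yarotsky (2018) showed that $O_d(\delta^{-d/2})$ weights suffice and that the exponent is optimal. Shen, Yang and Zhang (2022) and Siegel (2023) extended this to other network shapes and function classes, and Yang and Fan (2026) to anisotropic smoothness. Liu and Chen (2024) reached the optimal uniform rate at width $d+11$. Nagler (2026) obtained the optimal width-depth rate with bounded weights, with constants in the architecture and in the error that are polynomial in $d$.

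These results do not determine the cost for input-output maps, because the window grows as the tolerance shrinks. For Lipschitz targets, a factor $K$ in the error costs a factor $K^{d/2}$ in size. When memory fades polynomially, the optimal size is itself only exponential in $d$, so even $K=2$ changes the answer by a power. The same scale appears in the work of Pan, Hutter and Bölcskei (2024). They find the leading order of an iterated logarithm of the metric entropy of Lipschitz fading memory classes, and match it with quantized recurrent nets.

Here we prove matching upper and lower bounds whose constants do not depend on the window. The main difficulty is continuity. A net has to be correct near the faces of a high-dimensional grid, and the usual remedy evaluates many shifted copies of it (Lu et al., 2021; Siegel, 2023; Nagler, 2026). We use one pass for each codimension $k$. A construction of Ellis, Ivan and Leader (2024) from extremal combinatorics lets pass $k$ store only an $O(2^{-k/3})$ fraction of the grid values. All the passes together therefore cost a constant multiple of the first.

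Section 2 gives the definitions. Section 3 contains the main theorem and its consequences for fading memory. Section 4 treats recurrent models, and Section 5 compares architectures. Auxiliary propositions are proved in the Appendix. Logarithms written $\log$ are binary. Implied constants are absolute unless a dependence is indicated.

## 2 Input-output maps and their resolutions

An *input-output map* (i/o map) $\mathsf F$ acts on real sequences $\boldsymbol u=(u_t)_{t\ge0}$. All our maps are *causal*, meaning that $(\mathsf F\boldsymbol u)_t$ depends only on $u_0,\dots,u_t$. They are also *time-invariant*, meaning that prefixing zeros to the input prefixes the same number of zeros to the output. Inputs range over $\mathcal M(R)=\{\boldsymbol u:\|\boldsymbol u\|_\infty\le R\}$. The *error* of an approximation $\widehat{\mathsf F}$ is $\sup_{\boldsymbol u\in\mathcal M(R)}\|\mathsf F\boldsymbol u-\widehat{\mathsf F}\boldsymbol u\|_\infty$.

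The *history* of $\boldsymbol u$ at time $t$ is $x=(x_0,x_1,\dots)=(u_t,u_{t-1},\dots,u_0,0,0,\dots)$. Causality and time invariance give
$$(\mathsf F\boldsymbol u)_t=\varphi(x)$$
for a single functional $\varphi$ with $\varphi(0)=0$. Conversely, every such functional defines an i/o map. Write $x^{[m]}=(x_0,\dots,x_m,0,\dots)$.

**Definition 2.1.** A *resolution* is a tuple $\boldsymbol n=(n_0,\dots,n_m)$ of positive integers. Its *grid* is $\Gamma=\prod_j\{0,\dots,n_j-1\}$, with $N=\prod_jn_j$ elements. Put $z_j=n_j(x_j+R)/(2R)$. The *cell* of $c\in\Gamma$ consists of all histories with $z_j\in[c_j,c_j+1]$ for $j\le m$. We say that $\boldsymbol n$ *resolves $\mathsf F$ to within $\rho$* if $\sup\varphi-\inf\varphi\le2\rho$ on every cell.

Cells do not constrain lags beyond $m$, so this condition accounts for both memory and continuity.

A *ReLU net* is an acyclic graph of units. Each hidden unit applies $\operatorname{ReLU}(s)=\max\{s,0\}$ to an affine function of inputs and earlier units, and the output unit is affine. The *size* is the number of edges plus the number of units, that is, the number of weights and biases.

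**Definition 2.2.** A *ReLU TCN* with context length $m$ is a map $(\widehat{\mathsf F}\boldsymbol u)_t=G(x_0,\dots,x_m)$, where $G$ is a ReLU net. It is *layered* if $G$ is an alternating composition of affine maps and ReLUs. Its depth is then the number of affine maps, and its width is the largest hidden dimension.

Hanson and Raginsky use layered TCNs. We also consider nets with a convolution in every layer.

**Definition 2.3.** A *stacked TCN* of depth $L$ starts from $v^0_t=u_t$, extended by zero to $t<0$, and computes
$$v^l_t=\operatorname{ReLU}\Big(b_l+\sum_{j\ge0}A_{l,j}v^{l-1}_{t-j}\Big),\qquad t\in\mathbb Z,\quad 1\le l\le L.$$
Its output is an affine function of $v^L_t$. The finitely many nonzero matrices $A_{l,j}$ are the *taps* of layer $l$. The number of *channels* is the largest dimension of a $v^l_t$. The size counts the nonzero weights and all biases.

## 3 The sharp approximation theorem

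We keep the hypotheses of Hanson and Raginsky, written in terms of $\varphi$.

**Assumption 3.1** (approximately finite memory). For each $\varepsilon>0$ there is an $m$ with $|\varphi(x)-\varphi(x^{[m]})|\le\varepsilon$ for all histories $x$. The least such $m$ is $m^*(\varepsilon)$.

**Assumption 3.2** (continuity). For each $m$, the function $\varphi(x^{[m]})$ is continuous on $[-R,R]^{m+1}$. Its $\ell^\infty$ modulus of continuity is $\omega_m$, and $\omega_m^{-1}(\varepsilon)=\sup\{\delta:\omega_m(\delta)\le\varepsilon\}$.

Under these assumptions, Hanson and Raginsky (2019, Theorem 3.3) obtain error below $\varepsilon$ with a layered TCN of width $m+2$ and depth
$$\big(O(R)/\delta\big)^{m+2},\qquad m=m^*(\gamma\varepsilon),\quad\delta=\omega_m^{-1}((1-\gamma)\varepsilon),\tag{1}$$
for any $\gamma\in(0,1)$. Our main result is the following.

**Theorem 3.3.** *Let $\boldsymbol n=(n_0,\dots,n_m)$ be a resolution with $N\ge2$ cells. Let $\varepsilon>0$ and $1/N\le\eta\le1/2$, and put $L=\sqrt{N\log(1/\eta)}$.*

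*(a) Suppose that $\mathsf F$ satisfies Assumptions 3.1 and 3.2 and that $\boldsymbol n$ resolves $\mathsf F$ to within $(1-\eta)\varepsilon$. Then some ReLU TCN with context length $m$ and size $O(L)$ has error less than $\varepsilon$. On $\mathcal M(R)$, the same approximation is realized by*

- *a layered TCN of width $m+4$ and depth $O(L)$, and*
- *a stacked TCN with four channels, at most two taps per layer, and depth $O(L)$.*

*(b) If $\eta\le1/4$, there is an $\mathsf F$ satisfying the hypotheses of (a) for which every ReLU TCN with error at most $\varepsilon$, of any context length, has size $\Omega(L)$.*

**Remark 3.4.** Take $m$ and $\delta$ from (1). Apply part (a) to $\varphi(x^{[m]})$ with tolerance $(1-\gamma)\varepsilon$, with $\eta=1/2$, and with $n_j=\lceil2R/\delta\rceil$. (If $\delta\ge2R$, a constant suffices.) The depth in (1) becomes
$$O\big(\lceil2R/\delta\rceil^{(m+1)/2}\big).$$
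No constant is hidden in the base, and no prefactor depends on $m$. Using coarser partitions at older lags gives a further gain, as Section 3.1 shows.

**Remark 3.5.** The layered form is two units wider than that of Hanson and Raginsky. As in their theorem, the weights are unrestricted real numbers, and the approximation need not send the zero input to zero. Our construction uses weights of large magnitude and high precision.

We describe nets by programs, in the spirit of Hanin and Sellke (2017) and Kidger and Lyons (2020). A *program* has three real registers $y,a,h$, initially zero. An *instruction* overwrites one register with $\ell$ or $\operatorname{ReLU}(\ell)$, where $\ell$ is an affine function of the registers and at most one of $x_0,\dots,x_m$. The output is the final value of $y$.

**Proposition 3.6.** *A program with $L\ge1$ instructions has all three realizations listed in Theorem 3.3(a).*

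We say that $a$ *holds the string* $b_1\dots b_S$ if $a=\sum_ib_i2^{p_i}$. Here $b_i\in\{0,1\}$, and the integer positions $p_1>\dots>p_S$ do not depend on the input. Storing strings in a real register goes back to Siegelmann and Sontag (1995). Part (iii) below is a two-register form of bit extraction (Bartlett, Maiorov and Meir, 1998; Yarotsky, 2018).

**Proposition 3.7.** *Suppose that $a$ holds a string of at most $S$ bits. Using only $a$ and $h$, one can:*

*(i) move the bits to any prescribed distinct positions, discarding any of them, in $O(S)$ instructions;*

*(ii) append the outputs of a Boolean circuit with at most $S$ gates of fan-in at most two, in $O(S^2)$ instructions;*

*(iii) replace an address by the corresponding entry of a fixed table with $T$ entries of $b$ bits, in $O(\sqrt{Tb}+b+S)$ instructions.*

Put $\lambda=\lceil\log N\rceil$. Call a lag $j$ *active* if $n_j\ge2$, and let $d\le\lambda$ be the number of active lags. A *$k$-box* is a subset of $\Gamma$ that is a product of singletons and exactly $k$ pairs of consecutive integers. We encode a box by the $O(\lambda)$ binary digits of its lowest and highest corners.

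The next statement adapts the construction of Ellis, Ivan and Leader (2024) to grids. Its proof uses the Plotkin argument that Alon (2024) brought to that construction.

**Proposition 3.8.** *Let $0\le k\le d$ and $s_k=\max\{0,\lfloor(k-4)/3\rfloor\}$. There is a set $A_k\subseteq\Gamma$ with $|A_k|\le2^{-s_k}N$ that meets every $k$-box. A Boolean circuit of size $O(\lambda^{O(1)})$ finds a point of $A_k$ in any given $k$-box.*

Now let $q:\Gamma\to\mathbb Z_{\ge0}$. A *$k$-routine* for $q$ is a list of instructions involving only $a$ and $h$, started with a box encoded in $a$. On a $k$-box it must end with $a=q_c$ for some $c$ in the box. On any other box it must end with such a value or with $0$. Say that $c$ is *$\tau$-near* $x$ if $\operatorname{dist}(z_j,[c_j,c_j+1])\le\tau$ for all $j\le m$.

**Proposition 3.9.** *Suppose that $q$ has a $k$-routine of length $L_k$ for each $k=0,\dots,d$. For every $\tau\in(0,1/2]$ there is a program of length $\sum_k(L_k+O(\lambda))$ whose output $G$ satisfies, for all histories $x$,*
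$$\min\{q_c:c\text{ is }\tau\text{-near }x\}\le G(x)\le\max\{q_c:c\text{ is }\tau\text{-near }x\}.$$

For lower bounds we use the counting argument of Goldberg and Jerrum (1995), whose consequences for approximation were drawn by Yarotsky (2017).

**Proposition 3.10.** *Fix $Q\ge d$ pairs $(\xi_i,t_i)\in\mathbb R^d\times\mathbb R$. As $G$ ranges over ReLU nets of size at most $P$, the vector $(\mathbf 1\{G(\xi_i)>t_i\})_{i\le Q}$ takes at most $2^{O(P(P+\log Q))}$ values. In particular, if it takes all $2^Q$ values, then $P=\Omega(\sqrt Q)$.*

*Proof of Theorem 3.3(a).* We proceed in three steps.

**1) Quantization.** For every $\varepsilon'>0$, the two assumptions give
$$|\varphi(x)-\varphi(x')|\le2\varepsilon'+\omega_{m^*(\varepsilon')}(\|x-x'\|_\infty).$$
We may therefore choose $\tau\in(0,1/2]$ so that $\|x-x'\|_\infty\le2R\tau$ implies $|\varphi(x)-\varphi(x')|\le\eta\varepsilon/4$.

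Let $v_c$ be the midpoint of the infimum and supremum of $\varphi$ on cell $c$. Put
$$v_*=\min_cv_c,\qquad\Delta=\eta\varepsilon/2,\qquad q_c=\lfloor(v_c-v_*)/\Delta\rfloor.$$
If $c$ is $\tau$-near $x$, then $x$ is within $2R\tau$ of a history in cell $c$. Hence
$$|\varphi(x)-v_*-\Delta q_c|\le\tfrac14\eta\varepsilon+(1-\eta)\varepsilon+\tfrac12\eta\varepsilon=(1-\eta/4)\varepsilon.\tag{2}$$
Adjacent cells share a history, so their values $v_c$ differ by at most $2\varepsilon$. Their values $q_c$ thus differ by at most $K=4/\eta+1\le5N$.

**2) The routines.** List $\Gamma$ in snake order. That is, for successive values of the last coordinate, traverse the recursively defined list for the other coordinates alternately forwards and backwards. Consecutive cells are adjacent, so $q_c\le NK$. The rank of a cell is computable in time polynomial in $\lambda$.

Cut the list into segments of $\lambda^3$ cells, the last possibly shorter. Fix $k$. We store $q$ only on $A_k$, using difference coding as in Kolmogorov and Tikhomirov (1959).

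Each segment has a *record* that lists its elements of $A_k$ in order. For each element, the record gives the gap $i\ge0$ in rank from the previous element and the corresponding change in $q$. The first element is compared with the first cell of the segment. The change has absolute value at most $Ki$, so a self-delimiting code for the pair takes $O(\log(K(i+1)))$ bits.

Each record has $O(\lambda^4)$ bits. The gaps sum to at most $N$, so by concavity the total length of the records is
$$H_k=O\big(|A_k|\log(K(1+N/|A_k|))\big)=O\big(2^{-s_k}N(s_k+\log K)\big).$$
The second bound holds because $r\mapsto r\log(K(1+N/r))$ is increasing.

Concatenate the records and cut the result into words of a common length $O(\lambda^4)$, at least as long as any record. These words form one table. A second table, the *directory*, gives for each segment the starting position of its record and the value of $q$ at its first cell. It has $\lceil N/\lambda^3\rceil$ entries of $O(\lambda)$ bits. Unused addresses in both tables hold zeros.

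The $k$-routine does the following.

1. It finds a point $c\in A_k$ in the box, by Proposition 3.8, and computes the rank of $c$.
2. It reads the directory entry for the segment of $c$.
3. It reads two consecutive words that contain the record of that segment.
4. It decodes the record up to the rank of $c$ and sums the changes to obtain $q_c$.
5. It returns this number if the box is a $k$-box, and $0$ otherwise.

Apart from three table lookups, these are polynomial-time computations on $O(\lambda^4)$ bits, so they have circuits of size polynomial in $\lambda$. Every fixed polynomial in $\lambda$ is $O(\sqrt N/\lambda)$. Proposition 3.7 therefore gives
$$L_k=O\Big(\sqrt{2^{-s_k}N(s_k+\log K)}+\sqrt N/\lambda\Big).$$

**3) Summation.** Each value of $s_k$ occurs at most seven times, and $d\le\lambda$. Consequently
$$\sum_{k=0}^d(L_k+O(\lambda))=O\Big(\sqrt{N\log K}\sum_{s\ge0}\sqrt{(s+1)2^{-s}}+\sqrt N+\lambda^2\Big)=O(L).$$
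Let $G$ be given by Proposition 3.9. By (2), $v_*+\Delta G$ approximates $\varphi$ to within $(1-\eta/4)\varepsilon$ on all histories. Proposition 3.6 completes the proof. ∎

*Proof of Theorem 3.3(b).* By scaling we may take $\varepsilon=1$. Our functionals depend only on the $d$ active lags, and we test them on histories that vanish at all other lags.

Choose $Q=CN^2$ distinct nonzero points in the interior of each cell, where $C$ is a large absolute constant. By Proposition 3.10, the points of each cell can be labeled $+$ and $-$ so that no net of size at most $N$ is positive at exactly those labeled $+$. Both labels occur, since constants are nets. The output bias is free, so in every cell each net $G$ of size at most $N$ satisfies
$$\min_{+}G\le\max_{-}G.\tag{3}$$

Let $V$ be a longest progression of step $3\eta$ in $[-(1-\eta),1-\eta]$. Then $1/(2\eta)\le|V|\le2N$, and $\log|V|\ge\frac12\log(1/\eta)$.

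For $v\in V^\Gamma$, let $\varphi_v$ be a sum of continuous tent functions, one at each chosen point. A tent in cell $c$ has height $v_c\pm(1-\eta)$ according to the label. Choose the supports disjoint, interior to the cells, and away from the origin. On cell $c$ the values of $\varphi_v$ lie in $[v_c-(1-\eta),v_c+(1-\eta)]$, because this interval contains $0$. Thus $\varphi_v$ satisfies the hypotheses of (a).

Suppose that every $\varphi_v$ has an approximation $G$ of size at most $P$ and error at most $1$. Since $L\le N$, we may assume $P\le N$. In cell $c$ we have $\min_+G\ge v_c-\eta$ and $\max_-G\le v_c+\eta$. Together with (3), this gives
$$|\min_+G-v_c|\le\eta.$$
Hence $v_c$ is the least $t\in V$ with $\min_+G\le t+\eta$.

It follows that $v$ is determined by the $O(N^4)$ comparisons of $G$, at the chosen points, with the thresholds in $V+\eta$. Proposition 3.10 gives $N\log|V|=O(P(P+\log N))$. As $\log N=O(\sqrt N)$, we conclude that $P=\Omega(\sqrt{N\log|V|})=\Omega(L)$. ∎

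### 3.1 Fading memory classes

Fading memory (Boyd and Chua, 1985) supplies explicit resolutions. Let $1\ge w_0\ge w_1\ge\dots\ge0$ with $w_j\to0$, and let $\alpha$ be a concave increasing bijection of $[0,\infty)$. Let $\mathcal F(\boldsymbol w,\alpha)$ be the class of i/o maps with
$$|\varphi(x)-\varphi(x')|\le\alpha\big(\max_jw_j|x_j-x'_j|\big)$$
for all histories. Define
$$n_j(\varepsilon)=\max\Big\{1,\Big\lceil\frac{2Rw_j}{\alpha^{-1}(2\varepsilon)}\Big\rceil\Big\},\qquad N(\varepsilon)=\prod_{j\ge0}n_j(\varepsilon).$$
Products of this form appear in the entropy estimates of Pan, Hutter and Bölcskei (2024).

Let $P^*(\varepsilon)$ be the least $P$ such that every map in the class has a ReLU TCN approximation of size at most $P$ and error at most $\varepsilon$. Let $E(P)$ be the supremum over the class of the infimal error at size at most $P$.

**Theorem 3.11.** *If $N(\varepsilon)\ge2$ and $1/N(\varepsilon)\le\eta\le1/2$, then*
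$$\Omega\big(\sqrt{N(\varepsilon)}\big)\le P^*(\varepsilon)\le O\big(\sqrt{N((1-\eta)\varepsilon)\log(1/\eta)}\big).\tag{4}$$
*If all $w_j$ are positive, then as $P\to\infty$,*
$$E(P)=(1+o(1))\,\varepsilon_P,\qquad\varepsilon_P=\inf\{\varepsilon:N(\varepsilon)\le P^2\}.\tag{5}$$

*Proof.* Every map in the class satisfies Assumptions 3.1 and 3.2, and $(n_j(\varepsilon))$ resolves it to within $\varepsilon$. Theorem 3.3(a) gives the upper bound in (4).

For the lower bound, note that the active lags are $0,\dots,d-1$. Since $\alpha$ is subadditive, $D(x,x')=\alpha(\max_{j<d}w_j|x_j-x'_j|)$ is a metric on $\mathbb R^d$. In coordinate $j$, take $n_j(\varepsilon)$ equally spaced points of $[-R,R]$, including the endpoints. We have $n_j(\varepsilon)-1<2Rw_j/\alpha^{-1}(2\varepsilon)$, so the product set has minimum $D$-distance $2\varepsilon'>2\varepsilon$.

At most one of its points has $D(x,0)<\varepsilon'$. Discard that point. Any assignment of values $\pm\varepsilon'$ to the remaining points, with value $0$ at the origin, is $1$-Lipschitz for $D$. By McShane's extension theorem it extends to a member of the class. An approximation with error at most $\varepsilon$ reproduces the signs, so Proposition 3.10 applies with $Q\ge N(\varepsilon)-1$.

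To prove (5), fix $\kappa\in(1/2,1)$. Convexity of $\alpha^{-1}$ gives $\alpha^{-1}(2\kappa\varepsilon)\le\kappa\alpha^{-1}(2\varepsilon)$. Every ratio $n_j(\kappa\varepsilon)/n_j(\varepsilon)$ is at least $1$, and for each fixed $j$ its lower limit as $\varepsilon\to0$ is at least $1/\kappa$. Therefore $N(\kappa\varepsilon)/N(\varepsilon)\to\infty$.

Now $0<\varepsilon_P\to0$ and $N(\varepsilon_P/\kappa)\le P^2<N(\kappa\varepsilon_P)$. It follows that
$$N(\kappa^2\varepsilon_P)/P^2\to\infty,\qquad N(\varepsilon_P/\kappa^2)/P^2\to0.$$
By (4) with $\eta=1-\kappa$, we get $\kappa^2\varepsilon_P\le E(P)\le\kappa^{-3}\varepsilon_P$ for large $P$. Finally, let $\kappa\uparrow1$. ∎

**Corollary 3.12.** *Let $\alpha(r)=r$.*

*(i) If $w_j=e^{-bj}$ with $b>0$, then*
$$E(P)\sim R\,e^{b/2}\exp\big(-2\sqrt{b\ln P}\big),\qquad\ln P^*(\varepsilon)\sim\frac{\ln^2(R/\varepsilon)}{4b}.$$

*(ii) If $w_j=(j+1)^{-p}$ with $p>0$, and $c_p=\sum_{k\ge1}k^{-1/p}\ln(1+1/k)$, then*
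$$E(P)\sim R\Big(\frac{c_p}{2\ln P}\Big)^p,\qquad\ln P^*(\varepsilon)\sim\frac{c_p}2\Big(\frac R\varepsilon\Big)^{1/p}.$$

*Proof.* For (i), put $\Lambda=\ln(R/\varepsilon)$. Removing the ceilings changes $\ln N(\varepsilon)$ by at most $\sum_{bj<\Lambda}e^{bj-\Lambda}=O_b(1)$. Hence
$$\ln N(\varepsilon)=\sum_{bj<\Lambda}(\Lambda-bj)+O_b(1)=\frac{\Lambda^2}{2b}+\frac\Lambda2+O_b(1).$$
For (ii), put $A=R/\varepsilon$. By dominated convergence,
$$\ln N(\varepsilon)=\sum_{k\ge1}\ln(1+1/k)\,\#\{i\ge1:Ai^{-p}>k\}\sim c_pA^{1/p}.$$
Substitute these expressions into (5), and into (4) with $\eta$ fixed and arbitrarily small. ∎

In case (i), the logarithm of the bound (1) is asymptotic to $\ln^2(R/\varepsilon)/b$, so the optimal size is essentially its fourth root. In case (ii), that logarithm has order $\varepsilon^{-1/p}\ln(1/\varepsilon)$, so the optimal size is smaller than every fixed positive power of (1).

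Although (5) is asymptotically exact, (4) can leave a gap in size at a prescribed $\varepsilon$. In case (i), the choice $\eta=1/\Lambda$ bounds the gap by a factor $O_b(\sqrt{\log\log(R/\varepsilon)})$.

## 4 Recurrent systems

The routines in Proposition 3.9 need not store the whole grid. They can be much shorter when $\mathsf F$ has a state-space realization
$$\zeta_{t+1}=f(\zeta_t,u_t),\qquad(\mathsf F\boldsymbol u)_t=g(\zeta_t),\qquad\zeta_0=0\in\mathbb R^\nu,$$
with $f(0,0)=0$ and $g(0)=0$. Let $\mathbb X$ be the set of states reachable with inputs in $\mathcal M(R)$.

**Assumption 4.1.** The set $\mathbb X$ is bounded. On it, $f$ is $L_f$-Lipschitz in the input and $g$ is $L_g$-Lipschitz. Trajectories started at $\zeta,\zeta'\in\mathbb X$ and driven by the same input in $\mathcal M(R)$ are at most $\beta_k\|\zeta-\zeta'\|$ apart after $k$ steps, where $B=\sum_{k\ge0}\beta_k<\infty$.

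In this section, implied constants may depend on $\nu$, $R$ and the bounds in Assumption 4.1.

**Theorem 4.2.** *Let Assumption 4.1 hold, let $0<\varepsilon\le1/2$, and choose $m\ge1$ with $L_g\beta_m\operatorname{diam}\mathbb X\le\varepsilon/4$. Then the conclusions of Theorem 3.3(a) hold with*
$$L=m^2\varepsilon^{-(\nu+1)/2}\sqrt{\log(1/\varepsilon)}+m^3\log(1/\varepsilon).$$
*If $\beta_k$ decays exponentially, size $O(\varepsilon^{-(\nu+1)/2}\log^{5/2}(1/\varepsilon))$ therefore suffices. In the worst case, size $\Omega(\varepsilon^{-(\nu+1)/2})$ is necessary for ReLU TCNs, even among contracting systems with uniformly bounded constants.*

Exponential decay holds under the Demidovich criterion, for which Hanson and Raginsky (2019, Corollary 4.9) obtain quasipolynomial depth. Our proof combines truncation, as in Miller and Hardt (2019), with a finite-state abstraction, as in Pola, Girard and Tabuada (2008).

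*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon$. Take $n_0=1$ and $n_1=\dots=n_m=\lceil2R/\delta\rceil$. Choose a $\delta$-net of $\mathbb X$ that lies in $\mathbb X$, contains $0$, and has $O(\delta^{-\nu})$ points. For each net point $\zeta$ and each input interval with midpoint $\bar u$, tabulate a net point within $\delta$ of $f(\zeta,\bar u)$. This table has $O(\delta^{-\nu-1})$ entries of $O(\log(1/\delta))$ bits.

For $c\in\Gamma$, run the table from $0$ along the intervals $c_m,\dots,c_1$, and let $\zeta(c)$ be the final state. Put $q_c=\lfloor(g(\zeta(c))-g_*)/\delta\rfloor$, where $g_*=\inf_{\mathbb X}g$.

Suppose that $c$ is $\frac12$-near the history $x$ at time $t$. Each $x_j$ with $1\le j\le m$ is then within $\delta$ of its midpoint. So each tabulated step is within $(1+L_f)\delta$ of the exact step from the same state. All the states involved lie in $\mathbb X$, and telescoping gives
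$$\|\zeta(c)-\zeta_t\|\le\beta_m\operatorname{diam}\mathbb X+(1+L_f)B\delta.$$
For $t<m$ we have used $f(0,0)=0$ to extend the trajectory to negative times. Hence $|g_*+\delta q_c-\varphi(x)|\le\varepsilon/2$ for a suitable $\delta$.

For every $k$, use the routine that evaluates $q$ at the lowest corner of the box. It makes $m$ transition lookups and one output lookup. By Proposition 3.7, each costs $O(\sqrt{\delta^{-\nu-1}\log(1/\delta)}+m\log(1/\delta))$ instructions. Propositions 3.9 and 3.6 give the upper bound.

For the lower bound, let $g(\zeta)=\zeta^1$ and
$$f(\zeta,u)=\big(u+\psi(\zeta,u),\ \zeta^1/2,\dots,\zeta^{\nu-1}/2\big),$$
where $\psi$ is $\frac14$-Lipschitz and vanishes when $\zeta^\nu=0$. These systems contract by a factor of at most $3/4$ and satisfy Assumption 4.1 uniformly. The term $\psi$ vanishes during the first $\nu$ steps, so
$$\zeta_\nu=(u_{\nu-1},u_{\nu-2}/2,\dots,u_0/2^{\nu-1}),\qquad(\mathsf F\boldsymbol u)_{\nu+1}=u_\nu+\psi(\zeta_\nu,u_\nu).$$
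As $u_0,\dots,u_\nu$ range over $[R/2,R]$, the pair $(\zeta_\nu,u_\nu)$ fills a fixed box away from $\{\zeta^\nu=0\}$. This box contains $\Omega(\varepsilon^{-\nu-1})$ points that are $16\varepsilon$ apart. For small $\varepsilon$, any values $\pm2\varepsilon$ at these points extend to an admissible $\psi$. Apply Proposition 3.10 with the thresholds $u_\nu$. ∎

## 5 Comparison of architectures

The lower bounds so far count the weights of a net applied to one window. A stacked TCN reuses each weight at many times, and dilated convolutions can give it a very long receptive field. On fading memory classes this lowers the bound by at most a factor $\sqrt{\log N}$.

**Proposition 5.1.** *Let $N=N(\varepsilon)\ge2$, and let $d\le\log N$ be the number of active lags. To achieve error at most $\varepsilon$ throughout $\mathcal F(\boldsymbol w,\alpha)$:*

- *stacked TCNs need size $\Omega(\sqrt{N/d})$, whatever their channels, taps and dilations;*
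- *layered TCNs of width $W\ge d$ need depth $\Omega(\sqrt{N/W^3})$.*

The asymptotics for $\ln P^*(\varepsilon)$ in Corollary 3.12 therefore hold for stacked TCNs as well, and four channels attain them. One channel is not enough for universality. Its steady-state response to a constant input is a monotone function of that constant, so it cannot approximate $u_t\mapsto|u_t|$. We have not determined whether two or three channels attain the depth in Theorem 3.3.

## References

- N. Alon (2024). Erasure list-decodable codes and Turán hypercube problems. *Finite Fields Appl.* 100.
- P. Bartlett, V. Maiorov and R. Meir (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
- S. Boyd and L. Chua (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32.
- D. Ellis, M.-R. Ivan and I. Leader (2024). Turán densities for daisies and hypercubes. arXiv:2401.16289.
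- P. Goldberg and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- B. Hanin and M. Sellke (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
- J. Hanson and M. Raginsky (2019). Universal approximation of input-output maps by temporal convolutional nets. *NeurIPS*. arXiv:1906.09211.
- P. Kidger and T. Lyons (2020). Universal approximation with deep narrow networks. *COLT*.
- A. Kolmogorov and V. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- C. Liu and M. Chen (2024). ReLU network with width $d+\mathcal O(1)$ can achieve optimal approximation rate. *ICML*.
- J. Lu, Z. Shen, H. Yang and S. Zhang (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53.
- J. Miller and M. Hardt (2019). Stable recurrent models. *ICLR*.
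- T. Nagler (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
- Y. Pan, C. Hutter and H. Bölcskei (2024). Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250.
- G. Pola, A. Girard and P. Tabuada (2008). Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44.
- I. Sandberg (1991). Structure theorems for nonlinear systems. *Multidimens. Syst. Signal Process.* 2.
- Z. Shen, H. Yang and S. Zhang (2022). Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157.
- J. Siegel (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24.
- H. Siegelmann and E. Sontag (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.* 50.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
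- Y. Yang and J. Fan (2026). Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152.
- D. Yarotsky (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
- D. Yarotsky (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.

## A Omitted proofs

*Proof of Proposition 3.6.* All register values are continuous functions on $[-R,R]^{m+1}$, so they are bounded in absolute value by some $M$. Use three units per instruction. A register just overwritten by $\operatorname{ReLU}(\ell)$ is represented by that unit. Any other register value $r$ is represented by $\operatorname{ReLU}(r+M)=r+M$, and the next biases compensate for the offset. Each unit has at most four incoming edges, so the size is $O(L)$.

For the layered form, also carry the $m+1$ values $x_j+R$ through every layer. For the stacked form, carry $u_t+R$ in a fourth channel. An instruction then needs a tap at lag $0$ and, if it reads $x_j$, a tap at lag $j$. ∎

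*Proof of Proposition 3.7.* We first build two operations.

**Comparison.** Suppose that an affine expression $\ell$ is known to satisfy $|\ell|\ge\sigma>0$. The instructions $h\leftarrow\operatorname{ReLU}(-\ell/\sigma)$ and $h\leftarrow\operatorname{ReLU}(1-h)$ give $h=\mathbf 1\{\ell>0\}$. A third instruction adds any multiple of $h$ to $a$.

**Branching.** The leading $r$ bits divide the finitely many possible values of $a$ into $2^r$ groups, ordered along the line. We can add an arbitrary constant $\gamma_i$ on group $i$ in $O(2^r)$ instructions. Choose a threshold just below each group. For $i=2^r,\dots,1$, add $\gamma_i-M$ if $a$ exceeds threshold $i$. Here $M$ is so large that a shifted value lies below all thresholds. Each value is then shifted exactly once, and adding $M$ finishes the operation.

In particular, a branch can erase some of the leading $r$ bits and write arbitrary functions of them into any number of vacant positions.

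(i) Repeatedly branch on the leading bit, erase it, and write it at its destination unless it is to be discarded. Shift all destinations by a common amount so that they lie below the original string. At the end, multiply $a$ by a power of two.

(ii) For each gate, use (i) to bring its operands to the front. Then branch on them to write its value into a vacant position.

(iii) Pad $T$ to a power of two. Choose $B=2^l\le T$ with $T/B+Bb=O(\sqrt{Tb}+b)$, and divide the table into blocks of $B$ entries. An address consists of a block number followed by bits $e_1,\dots,e_l$. Use (i) to arrange the string as
$$\text{block number},\ e_1,\ Z_0,\ e_2,\ Z_1,\ \dots,\ e_l,\ Z_{l-1},\ Z_l,\ \text{other bits},$$
where $Z_i$ is a vacant zone of $Bb/2^i$ positions. One branch, of cost $O(T/B)$, erases the block number and writes the block into $Z_0$.

In round $i=1,\dots,l$, process the positions of $Z_{i-1}$ from the top. At each step, the two leading bits are $e_i$ and the current bit of $Z_{i-1}$. Branch on them and erase the current bit. If it belongs to the half of $Z_{i-1}$ selected by $e_i$, copy it to its place in $Z_i$. At the end of the round, erase $e_i$.

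The rounds cost $O(\sum_iBb/2^i)=O(Bb)$ instructions and leave the required entry in $Z_l$. ∎

*Proof of Proposition 3.8.* Write $s=s_k$. If $s=0$, take $A_k=\Gamma$. Otherwise, for each $r=0,\dots,d$, choose a uniformly random matrix $H_r$ over $\mathbb F_2$ with $r+s$ rows and one column per active lag.

Let $J(c)$ be the set of lags at which $c_j$ is odd. Put $c$ in $A_k$ if the columns of $H_{|J(c)|}$ indexed by $J(c)$ are linearly dependent. A union bound over nonzero combinations shows that this has probability at most $2^r2^{-r-s}=2^{-s}$. Fix matrices for which $|A_k|\le2^{-s}N$.

Given a $k$-box, let $T$ consist of its first $3s+4$ free coordinates. Fix all other coordinates at their lowest values, and let $I$ be the set of those whose value is odd. Put $r=|I|+2s+2\le d$.

The submatrix of $H_r$ on $I\cup T$ has $r+s+2$ columns, so its kernel contains a two-dimensional subspace. Each coordinate is nonzero in at most two of the three nonzero vectors of this subspace. One of these vectors therefore has at most $\lfloor2(3s+4)/3\rfloor=2s+2$ nonzero coordinates in $T$.

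Enlarge those coordinates to a set $T'\subseteq T$ of size $2s+2$. The box contains a point $c$ with $J(c)=I\cup T'$. This set has size $r$ and contains the support of a nonzero kernel vector, so $c\in A_k$.

Gaussian elimination finds $c$ in time polynomial in $\lambda$. Hard-wiring the matrices gives the circuit. ∎

*Proof of Proposition 3.9.* Only active lags matter here. Define
$$\sigma=\frac\tau{4d+4},\qquad\theta_k=(4k+2)\sigma,\qquad r_j=\min\big\{\tfrac12,\operatorname{dist}(z_j,\{1,\dots,n_j-1\})\big\},$$
$$p_k=\sum_j\operatorname{ReLU}\big(2-|r_j-\theta_k|/\sigma\big).$$
Let $\iota_j(z)$ be the number of $i\in\{1,\dots,n_j-1\}$ with $i<z$, and put
$$B_k(x)=\prod_j\{\iota_j(z_j-\theta_k),\ \iota_j(z_j+\theta_k)\}.$$
Since $\theta_k+2\sigma\le\tau\le1/2$, this is a box, and all its points are $\tau$-near $x$.

**Computing the box.** Suppose that $p_k<1$. Then $|r_j-\theta_k|>\sigma$ for every $j$. For $i\in\{1,\dots,n_j-1\}$, the distance $|z_j-i|$ either equals $r_j$ or is at least $1/2$. Hence $z_j\pm\theta_k$ is at least $\sigma$ away from every such $i$. Moreover, coordinate $j$ of the box is free exactly when $r_j<\theta_k$.

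We find $\iota_j(z)$, for $z=z_j\pm\theta_k$, by binary search. Start with $i=0$ and $s=n_j$. While $s>1$, add $\lfloor s/2\rfloor$ to $i$ if $z>i+\lfloor s/2\rfloor$, and then replace $s$ by $\lceil s/2\rceil$. The invariant is $i\le\iota_j(z)<i+s\le n_j$. All thresholds lie in $\{1,\dots,n_j-1\}$, and the values of $s$ do not depend on the input.

To run these searches, first set $a=0$. Before each search, scale the string already in $a$ by a power of two so that its value is below $\sigma/2$. Then use $a$ itself as the counter $i$. Every comparison has the correct sign and margin at least $\sigma/2$, and the earlier string survives in the fractional part.

Thus $O(\lambda)$ instructions encode $B_k(x)$ in $a$. Follow them by the $k$-routine, and call the result $G_k(x)$. This is a continuous function on the whole cube, including the region where $p_k\ge1$. Choose $M\ge\max_k\sup|G_k|$.

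**Computing the penalty.** Load $z_j$ into $a$ and clip it to $[\frac12,n_j-\frac12]$. Its distance to $\mathbb Z$ is now $r_j$. The folds $a\leftarrow|a-2^i|$, for $i=\lceil\log n_j\rceil-1,\dots,0$, preserve this distance and bring $a$ into $[0,1]$. Then $r_j=\frac12-|a-\frac12|$.

Each absolute value takes two instructions, since $|\ell|=2\operatorname{ReLU}(\ell)-\ell$. We can therefore add $\pm Mp_k$ to $y$, one term at a time, in $O(\lambda)$ instructions.

**Combining the passes.** For $k=0,\dots,d$, do the following: add $Mp_k$ to $y$; compute $G_k$ in $a$; replace $y$ by $y+\operatorname{ReLU}(a-y)$; subtract $Mp_k$ from $y$. The program has the stated length, and its output is
$$G=\max\big\{0,\ \max_k(G_k-Mp_k)\big\}.$$
If $p_k\ge1$, term $k$ is at most $0$. If $p_k<1$, then $G_k$ is either $0$ or $q_c$ for some $c$ that is $\tau$-near $x$. Since $q\ge0$, the upper bound follows.

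For the lower bound, let $\mu(t)=\#\{j:r_j\le t\}$. Take the least $k\ge0$ with $\mu(4(k+1)\sigma)\le k$. Such a $k\le d$ exists, and minimality gives $\mu(4k\sigma)\ge k$.

So exactly $k$ of the $r_j$ are at most $\theta_k-2\sigma$, and the others exceed $\theta_k+2\sigma$. Hence $p_k=0$ and $B_k(x)$ is a $k$-box. It follows that $G\ge G_k=q_c$ for some $c$ that is $\tau$-near $x$. ∎

*Proof of Proposition 3.10.* We use the following consequence of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995). Any $J$ polynomials of degree at most $D\ge1$ in $P$ real variables take at most $(8eDJ)^P$ sign vectors in $\{-,0,+\}^J$.

Fix a graph with $U$ hidden units whose weights and biases are taken from $P$ parameters, possibly with repetitions. Fix a point $\xi_i$ and one of the $2^U$ on/off patterns of the units. Every pre-activation, and also the output minus $t_i$, is then a polynomial of degree at most $U+1$ in the parameters.

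The signs of all these polynomials determine the actual pattern at each point, unit by unit, and hence determine the comparisons. The number of comparison vectors is thus at most
$$\big(8eQ2^U(U+1)^2\big)^P.\tag{6}$$
A net of size at most $P$ has $U\le P$, and there are $(P+d)^{O(P)}$ possible graphs. This proves the first claim. The second follows from $Q=O(P(P+\log Q))$ and $\log Q=O(\sqrt Q)$. ∎

*Proof of Proposition 5.1.* Use the $Q\ge N-1$ points and the functionals from the proof of Theorem 3.11. These functionals depend only on lags $0,\dots,d-1$.

For a stacked TCN of size at most $P$, extend each point to a $d$-periodic input. After a finite transient, all hidden sequences are $d$-periodic. At a late time with the appropriate phase, the output is therefore computed from the point by a net with at most $Pd$ hidden units sharing $P$ parameters.

The graph of this net, with parallel edges allowed, depends only on the connections of the stack and on their lags modulo $d$. There are $(2Pd)^{O(P)}$ possibilities. All $2^Q$ sign vectors must occur, so (6) gives $N=O(P(Pd+\log N))$. Hence $P=\Omega(\sqrt{N/d})$.

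For a layered TCN of width $W\ge d$ and depth $L$, set the inputs at lags $j\ge d$ to zero. At most $2W^2L$ parameters and $WL$ hidden units remain, so (6) gives $N=O(W^2L(WL+\log N))$. If $L\le\sqrt{N/W^3}$, then $W\le N^{1/3}$ and $WL+\log N=O(\sqrt{N/W})$. It follows that $L=\Omega(\sqrt{N/W^3})$. ∎
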